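# Latent Polynomial Causal Models Revisited: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning asks when data from several environments determine the latent causal variables behind them. Liu et al. (2024a) state that latent polynomial models with two-parameter exponential family noise are identifiable up to permutation and scaling. We show that this theorem is false as stated, for each of the five noise families it names, so it has no proof at full strength. We then isolate the assumption that the published argument uses tacitly, and prove the corrected theorem from one elementary lemma. The added assumption cannot be weakened, since it holds whenever the latent variables and their graph are recovered. Finally, we give a condition on the true coefficients that yields complete identifiability for non-Gaussian noise with analytic mixing, and affine identifiability for Gaussian noise.

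## 1 Introduction

A latent representation can be read causally only if the observations determine it. One dataset seldom does, because a change of latent coordinates can be undone by the unknown mixing function. Several environments help: they share the mixing function, so the same change of coordinates must work in all of them.

Liu et al. (2024a, Theorem 3.1) apply this idea to $\ell$ latent variables linked by polynomial equations. They assume that the noise distributions vary enough over $2\ell+1$ environments, and that all causal coefficients vanish in a reference environment. Their proof recovers the noise by nonlinear independent component analysis (ICA), deduces a polynomial relation between the true and estimated variables, and reduces that relation by comparing Jacobians. The first step fails. Nonlinear ICA needs one map from noise to observations, and here that map changes with the environment.

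This paper makes three contributions. 1) We give counterexamples to the stated theorem. In them, the estimated model even has the correct graph, coefficients and noise distributions. 2) We prove the theorem under one further assumption, which is also necessary. The proof is short and invokes no earlier identifiability theorem. 3) We show what survives if that assumption is replaced by a condition on the true coefficients.

## 2 Related Work

The closest work is Liu et al. (2024a). We know of no earlier correction of its theorem. The same strategy appears in a linear Gaussian version with an additional rank condition (Liu et al., 2026), and in an extension to additive noise models (Liu et al., 2024b).

**Nonlinear ICA.** We remove the observation noise and invert the matrix of natural parameters as Khemakhem et al. (2020) do. Treating likelihood ratios without Jacobians follows Xi and Bloem-Reddy (2023). Separating coordinates by a mixed derivative follows Hyvärinen et al. (2019) and Khemakhem et al. (2020). Sorrenson et al. (2020) exploit the nonlinear relation between two sufficient statistics. Lemma A.1 is a version of their result, which we finish by an argument on Möbius maps. Our counterexamples use classical Gaussian symmetries, including the radius-dependent rotations of Hyvärinen and Pajunen (1999).

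**Changing causal mechanisms.** For general environments, Jin and Syrgkanis (2023), Zhang et al. (2024) and Ng et al. (2025) recover each variable up to mixing with certain neighbors in the graph. Proposition 3.4 draws on three other ideas: the geometry of supports (Ahuja et al., 2023), Gaussian likelihood ratios as a route to affine identifiability (Buchholz et al., 2023), and a permutation argument of Shimizu et al. (2006).

## 3 Identifiability of Varying Polynomial Causal Models

Section 3.1 fixes the model, and Section 3.2 refutes the original statement. Section 3.3 gives the corrected theorem. Section 3.4 examines the added assumption.

### 3.1 The Model and the Original Assumptions

The environment $u$ ranges over a subset of a Euclidean space containing $0$. Given $u$, the noise $n$ has density $q_u$ on a box $B=I_1\times\dots\times I_\ell$, and

$$q_u(n)=\prod_{i=1}^{\ell}\frac{\kappa_i(n_i)}{Z_i(u)}\exp\big(\eta_i(u)^\top T_i(n_i)\big),\tag{1}$$

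$$z_i=g_i(z_{<i},u)+n_i,\qquad x=f(z)+\varepsilon.\tag{2}$$

Here:

- The variables are numbered in a causal order, and $\varepsilon$ is independent of $z$.
- Each $g_i(\cdot,u)$ is a polynomial without constant term. The vector $\lambda(u)$ lists all the coefficients.
- The graph has an edge $j\to i$ if $g_i(\cdot,u)$ depends on $z_j$ for some $u$.
- Each $n_i$ belongs to one of the five families below. The base density $\kappa(t)$ is $t^{-3/2}$ for the inverse Gaussian and $1$ otherwise.

| Family | $I$ | $(T_1,T_2)$ | $\tau(s)$, where $T_2=\tau(T_1)$ | $T_2'/T_1'$ |
|---|---|---|---|---|
| Gaussian | $\mathbb R$ | $(t,\ t^2)$ | $s^2$ | $2t$ |
| Gamma | $(0,\infty)$ | $(t,\ \log t)$ | $\log s$ | $1/t$ |
| Inverse Gamma | $(0,\infty)$ | $(1/t,\ \log t)$ | $-\log s$ | $-t$ |
| Beta | $(0,1)$ | $(\log t,\ \log(1-t))$ | $\log(1-e^s)$ | $t/(t-1)$ |
| Inverse Gaussian | $(0,\infty)$ | $(t,\ 1/t)$ | $1/s$ | $-1/t^2$ |

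In every row, $T_1$ has a smooth inverse, $\tau''$ never vanishes, and $T_1',T_2'$ are rational functions.

The assumptions of Liu et al. (2024a) are:

- **(i)** The characteristic function of $\varepsilon$ is nonzero almost everywhere.
- **(ii)** The map $f:\mathbb R^\ell\to\mathcal X$ is a bijection. We take $f$ and $f^{-1}$ to be continuous; the original proof differentiates both.
- **(iii)** For some $u_0,\dots,u_{2\ell}$, the $2\ell\times2\ell$ matrix $L$ with columns $\eta(u_k)-\eta(u_0)$ is invertible.
- **(iv)** The function $\lambda$ is given by its Taylor series, and $\lambda(0)=0$.

An *estimated model*, written with hats, is a second model of this form with the same $\ell$, $\mathcal X$ and law of $\varepsilon$. It satisfies (ii) and (iv) and gives the same $p(x\mid u)$ for every $u$. It may have different families, degrees and graph.

Let $h_u$ be the map $n\mapsto z$. It is polynomial, with polynomial inverse $h_u^{-1}(z)=z-g(z,u)$. The two models are compared through

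$$\phi=f^{-1}\circ\hat f,\qquad \psi_u=h_u^{-1}\circ\phi\circ\hat h_u,\tag{3}$$

so that $z=\phi(\hat z)$ and $n=\psi_u(\hat n)$. Throughout, $P$ denotes a permutation matrix times an invertible diagonal matrix. We write $z=P\hat z+c$ if, for fixed $P$ and $c$, this holds almost surely in every environment.

### 3.2 Failure of the Original Statement

The original theorem asserts that (i)–(iv) imply $z=P\hat z+c$.

**Proposition 3.1.** *For each of the five families, there are a model and an estimated model, both satisfying (i)–(iv) with smooth mixing functions, such that $z=P\hat z+c$ fails for all $P$ and $c$. Moreover, $\hat\lambda=\lambda$ and $\hat\eta=\eta$.*

**Proof sketch.** For Gaussian noise, let $z=(\xi+\zeta,\ \xi-2\zeta)$, where $\xi\sim\mathcal N(m,s)$ and $\zeta\sim\mathcal N(0,1)$ are independent and $(m,s)$ varies with $u$. This is a linear model satisfying (iii), and its coefficient vanishes at $s=2$. Changing the sign of $\zeta$ mixes $z_1$ with $z_2$ but preserves the law in every environment. For the other families, we rotate two coordinates inside a region that only uninformative environments visit. Appendix A.2 gives both constructions.

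With $\varepsilon$ omitted, the Gaussian example also contradicts Theorem 3.1 of Liu et al. (2024b).

### 3.3 Corrected Identifiability Result

The published argument treats the relation between $n$ and $\hat n$ as the same in all environments (Appendix A.1). We make this an assumption, and allow shifts of the Gaussian coordinates.

**Theorem 3.2.** *Consider a model satisfying (i)–(iv) and an estimated model. Assume in addition:*

- **(v)** *For each $u$ there is a vector $b_u$, zero in every coordinate where $\hat n$ is non-Gaussian, such that $\psi_u(y)=\psi_0(y+b_u)$ for all $y\in\hat B$.*

*Then $z=P\hat z+c$, and the permutation in $P$ matches the estimated graph with the true graph.*

**Proof sketch.** At $u=0$ the causal variables equal the noise variables, so $\phi=\psi_0$. By (v), this one map carries a product law to $q_u$ for every $u$. Likelihood ratios then relate the two sets of sufficient statistics affinely. A mixed derivative shows that each coordinate of $\phi$ depends on one variable. That function is rational with a rational inverse, and it has no finite pole, so it is affine. The full proof is in Appendix A.3.

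The identity $\phi=\psi_0$ replaces the original entry-by-entry comparison of Jacobians. No determinant is computed, and the two causal orders need not be aligned in advance. Of (iv), only $\lambda(0)=\hat\lambda(0)=0$ is used. The ICA step, which the original proof imports, is proved here in full.

### 3.4 Necessity and Replacement of the Added Assumption

We next ask whether a weaker assumption would suffice, and whether (v) can be traded for a condition on the true coefficients.

**Proposition 3.3.** *Assume (i)–(iv). If $z=P\hat z+c$ and the permutation in $P$ matches the two graphs, then (v) holds.*

**Proof sketch.** After rescaling, $n_i$ and $\hat n_i$ differ by a function of the earlier variables. Both are independent of those variables, so the function is constant. See Appendix A.4.

**Insights.** 1) Liu et al. (2024a) claim recovery of both the variables and the graph. Theorem 3.2 covers every pair of models in Section 3.1 for which that claim is true. 2) Assumption (v) involves both models, so it cannot be checked from the true model alone. The next result avoids it.

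**Proposition 3.4.** *Assume (i)–(iv), and suppose that the environments in (iii) satisfy $\lambda(u_0)=\dots=\lambda(u_{2\ell})$.*

- *(a) If neither model has a Gaussian noise variable and $\phi$ is real analytic, then (v) holds. Hence $z=P\hat z+c$ and the graphs match.*
- *(b) If all noise variables of both models are Gaussian, then $z=A\hat z+c$ for an invertible matrix $A$.*

**Proof sketch.** In both cases the shared coefficients force $\phi$ to be polynomial. In (a), the maps $\psi_u$ must send faces of one box to faces of another. In (b), $\phi$ must send one Gaussian law to another. See Appendix A.5.

**Insights.** 1) In (a), $\phi$ is analytic whenever $f$ and $\hat f$ are analytic diffeomorphisms. Smoothness is not enough, because the non-Gaussian example in Appendix A.2 has shared coefficients.

2) In (b), $A$ cannot be replaced by $P$. Let $u=(m_1,m_2,w,v)$, and let $z_1,z_2$ be independent Gaussians with means $m_1,m_2$ and variances $e^w(2\pm\sin v)$. Then $\hat z=(z_1+z_2,\ z_1-z_2)$ follows a linear Gaussian model with $\hat\lambda=\frac12\sin v$. In this example the estimated graph is wrong as well.

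## 4 Conclusion

Varying noise and a reference environment without edges do not suffice to identify a latent polynomial causal model. Under the original assumptions, the variables and the graph are recovered exactly when the relation between true and estimated noise is fixed across environments, up to Gaussian shifts. We leave open whether Proposition 3.4(a) holds without shared coefficients.

## A Appendix

### A.1 The Argument in Liu et al. (2024a)

Step I of that proof fixes $x$ and subtracts the log-densities at $u_k$ and $u_0$. With $z=f^{-1}(x)$, the terms containing $T$ are

$$\eta(u_k)^\top T\big(h_{u_k}^{-1}(z)\big)-\eta(u_0)^\top T\big(h_{u_0}^{-1}(z)\big).$$

The proof writes this as $(\eta(u_k)-\eta(u_0))^\top T(n)$, and does the same for $\hat n$. It thus uses one pair $(n,\hat n)$ in both environments. But the two arguments of $T$ differ when the coefficients change. The identity $\det Dh_u=1$ disposes of the Jacobian terms and has no effect on this difference.

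Our two conventions, continuity and the list of five families, are needed even for $\ell=1$. The discontinuous bijection $t\mapsto1/t$, with $0\mapsto0$, carries Gamma laws to inverse Gamma laws. The homeomorphism $t\mapsto t^3$ preserves the two-parameter log-normal family.

### A.2 The Proof of Proposition 3.1

Let $f$ be the identity and $\varepsilon$ standard Gaussian. It suffices to find a latent model satisfying (iii) and (iv), together with a diffeomorphism $\phi$ that preserves the law of $z$ for every $u$ and violates the conclusion. The estimated model then has the same latent parameters and $\hat f=\phi$.

**Gaussian noise.** Let $u=(m,v)\in\mathbb R^2$ and $s=(4+\sin v)/(2-\sin v)$, which ranges over $[1,5]$. Take independent $\xi\sim\mathcal N(m,s)$ and $\zeta\sim\mathcal N(0,1)$, and set $z=(\xi+\zeta,\ \xi-2\zeta)$. Regressing $z_2$ on $z_1$ gives $z_1=n_1$ and $z_2=\lambda z_1+n_2$, with $n_1,n_2$ independent and

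$$\lambda=\frac{s-2}{s+1}=\frac{\sin v}{2},\qquad n_1\sim\mathcal N(m,\ s+1),\qquad n_2\sim\mathcal N\Big(\frac{3m}{s+1},\ \frac{9s}{s+1}\Big).$$

So (iv) holds. The natural parameters are

$$\eta=\Big(\frac m{s+1},\ -\frac1{2(s+1)},\ \frac m{3s},\ -\frac{s+1}{18s}\Big).$$

Choose $(m,s)=(0,2),(0,1),(0,5),(1,2),(1,1)$. After reordering its rows, $L$ is block triangular with diagonal blocks

$$\begin{pmatrix}-1/12&1/12\\-1/36&1/60\end{pmatrix},\qquad\begin{pmatrix}1/3&1/2\\1/6&1/3\end{pmatrix}.$$

Their determinants are $1/1080$ and $1/36$, so (iii) holds. Finally,

$$\phi(z)=\frac13\begin{pmatrix}1&2\\4&-1\end{pmatrix}z=(\xi-\zeta,\ \xi+2\zeta)$$

has the same law as $z$ for every $u$. Its matrix is invertible and has no zero entry.

**Non-Gaussian noise.** Fix one of the other four families, with interval $I\subseteq(0,\infty)$, and any degree $d\ge1$. Let $\ell=4$ and $u=(v,w)\in\mathbb R^2$. Set $z_2=vz_1^d+n_2$, and $z_i=n_i$ for $i\ne2$. Then (iv) holds. Take

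$$\eta(u)=\eta^*+\chi(v)(\sin w,\sin2w,\dots,\sin8w).$$

Here $\eta^*$ is any admissible parameter, and $\chi$ is smooth, zero for $v\le0$, nonzero at $1$, and small enough to keep $\eta$ admissible. The functions $1,\sin w,\dots,\sin8w$ are linearly independent, so (iii) holds at nine points with $v=1$.

Let $K:I^2\to\mathbb R^2$ be the coordinatewise quantile transform that makes $(z_3,z_4)$ standard Gaussian under $\eta^*$. Let $\theta:\mathbb R^2\to[0,1]$ be smooth, with compact support in $(-\infty,0)\times(0,\infty)$ and $\theta(-1,1)=1$. Define $\phi$ to keep $z_1,z_2$ fixed and to rotate $K(z_3,z_4)$ through the angle $\theta(z_2,|K(z_3,z_4)|)$. Extended by the identity outside $\mathbb R^2\times I^2$, this is a smooth diffeomorphism of $\mathbb R^4$. Its inverse uses the opposite angle.

If $v\ge0$, then $z_2>0$, so $\phi(z)=z$ almost surely. If $v<0$, then $K(z_3,z_4)$ is standard Gaussian and independent of $(z_1,z_2)$, so the rotation preserves the joint law. Thus $\phi$ preserves every environment.

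Since $\phi$ is the identity on $I^4$, the environment $u=0$ forces $Py+c\equiv y$. But at $v=-2$, the map $\phi$ moves $z$ with positive probability. ∎

### A.3 The Proof of Theorem 3.2

We begin with the one lemma that the proof needs.

**Lemma A.1.** *Assume (iii). Let $r_0,\dots,r_{2\ell}$ be densities of the form (1) on $\hat B$, with statistics $\hat T$. If a homeomorphism $\psi$ of $\mathbb R^\ell$ carries $r_k$ to $q_{u_k}$ for every $k$, then $\psi(y)=Py+c$ on $\hat B$.*

*Proof.* The map $\psi$ matches the interiors of the supports, so $\psi(\hat B)=B$. For every Borel set $E\subseteq\hat B$,

$$\int_E\frac{q_{u_k}}{q_{u_0}}(\psi(y))\,r_0(y)\,dy=\int_{\psi(E)}q_{u_k}=\int_Er_k.\tag{4}$$

By continuity, $(q_{u_k}/q_{u_0})\circ\psi=r_k/r_0$ throughout $\hat B$. Taking logarithms and inverting $L^\top$ gives a constant matrix $A$ and vector $d$ with

$$T(\psi(y))=A\hat T(y)+d.\tag{5}$$

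*Each coordinate depends on one variable.* Fix $i$ and put $s=T_{i,1}\circ\psi_i$. By (5), both $s$ and $\tau(s)$ are sums of smooth functions of one variable. Write $s=\sum_js_j(y_j)$. For $j\ne k$,

$$0=\partial_j\partial_k\,\tau(s)=\tau''(s)\,s_j'(y_j)\,s_k'(y_k).$$

Since $\tau''\ne0$ and $\hat B$ is a box, at most one $s_j$ is nonconstant. So $\psi_i(y)=\rho_i(y_{\pi(i)})$ with $\rho_i$ smooth. As $\psi:\hat B\to B$ is bijective, $\pi$ is a permutation and each $\rho_i:\hat I_{\pi(i)}\to I_i$ is a bijection.

*Each $\rho_i$ is a Möbius map.* Fix the other variables and drop the indices. Then (5) reads $T(\rho(t))=M\hat T(t)+e$ for a $2\times2$ matrix $M$. This matrix is invertible, because no nontrivial combination of $T_1,T_2$ is constant on $I$. Hence $\rho^{-1}$ satisfies an identity of the same form. In particular it is smooth, so $\rho'\ne0$.

Differentiating shows that $\rho'T_1'(\rho)$ and $\rho'T_2'(\rho)$ are rational in $t$. So is their quotient $(T_2'/T_1')(\rho)$. In the first four rows of the table, this makes $\rho$ rational. In the last row, $\rho^2$ and $\rho'$ are rational, and hence so is $\rho=(\rho^2)'/(2\rho')$. The same reasoning applies to $\rho^{-1}$. Degrees of rational functions multiply under composition, so $\rho$ has degree one.

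*Each $\rho_i$ is affine.* Homeomorphisms of $\mathbb R^\ell$ are proper. So if $\hat I$ is unbounded, then $\rho$ fixes $\infty$ and is affine. If $I$ is unbounded, apply this to $\rho^{-1}$. Otherwise both families are beta, and $\rho'/\rho=\alpha/t+\beta/(1-t)$ for constants $\alpha,\beta$. A finite pole of $\rho$ would then lie at $0$ or $1$, which is impossible because $\rho$ is bounded on $(0,1)$. ∎

The theorem now takes three steps. Step I passes to the latent laws, Step II identifies $\phi$ on $\hat B$, and Step III covers the supports of the other environments.

**Step I.** The two laws of $x$ agree. By (i), the characteristic functions of $f(z)$ and $\hat f(\hat z)$ agree almost everywhere, and so everywhere by continuity. Therefore $\phi$ carries the law of $\hat z$ to that of $z$. Equivalently,

$$\psi_u\text{ carries }\hat q_u\text{ to }q_u,\quad\text{and so}\quad\psi_u(\hat B)=B.\tag{6}$$

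This step does not use (v).

**Step II.** By (iv), $h_0$ and $\hat h_0$ are the identity, so $\psi_0=\phi$. By (v) and (6), $\phi$ carries the law of $\hat n+b_u$ to $q_u$. Only Gaussian coordinates are shifted, so that law still has the form (1) with statistics $\hat T$. Lemma A.1 gives $\phi(y)=Py+c$ on $\hat B$.

**Step III.** On the open set $\hat h_u(\hat B)$, where $\hat z$ lies almost surely, (v) now reads

$$h_u^{-1}(\phi(y))=P\big(\hat h_u^{-1}(y)+b_u\big)+c.\tag{7}$$

So $\phi$ equals a polynomial map on this set.

The set meets $\hat B$. Indeed, take $y=(t^\ell,t^{\ell-1},\dots,t)$ with $t>0$ small. Since $\hat g_i$ has no constant term, $\hat g_i(y_{<i},u)=O(ty_i)$. Thus both $y$ and $\hat h_u^{-1}(y)$ lie in $(0,1)^\ell\subseteq\hat B$.

The polynomial map therefore equals $Py+c$ on a nonempty open set, hence identically. This proves $z=P\hat z+c$. Substituting into (7) gives the polynomial identity $g(Py+c,u)=P(\hat g(y,u)-b_u)$, so the graphs match. ∎

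### A.4 The Proof of Proposition 3.3

Relabel the estimated variables so that $P=\operatorname{diag}(a_1,\dots,a_\ell)$. The graphs match, so the numbering is a causal order for both models. Fix $u$, draw $\hat n$ from $\hat q_u$, and set $n=\psi_u(\hat n)$, which has law $q_u$ by (6). Almost surely,

$$n_i=a_i\hat n_i+k_i,\qquad k_i=a_i\hat g_i(\hat z_{<i},u)+c_i-g_i(z_{<i},u).$$

The vectors $z_{<i}$ and $\hat z_{<i}$ determine each other. So $k_i$ is a function of $z_{<i}$, while $n_i$ and $\hat n_i$ are each independent of $z_{<i}$. Taking conditional medians given $z_{<i}$ shows that $k_i$ is almost surely constant. By continuity, $\psi_u(y)=Py+k(u)$ on $\hat B$.

By (6), $P\hat B+k(u)=B$ for every $u$. Hence $b_u=P^{-1}(k(u)-k(0))$ translates $\hat B$ onto itself, and so vanishes in the non-Gaussian coordinates. It satisfies $\psi_u(y)=\psi_0(y+b_u)$ on $\hat B$, which is (v). ∎

### A.5 The Proof of Proposition 3.4

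Write $h$ for the common map $h_{u_0}=\dots=h_{u_{2\ell}}$.

**Part (a).** By (6), the open set $S=\hat h_{u_k}(\hat B)=\phi^{-1}(h(B))$ does not depend on $k$. Every $\hat I_i$ has left endpoint $0$, so for $y\in S$,

$$\hat g_i(y_{<i},u_k)=\inf\{y_i':y'\in S,\ y'_{<i}=y_{<i}\}.$$

Thus the polynomial maps $\hat h_{u_k}$ coincide, and so do the maps $\psi_{u_k}$. By Lemma A.1, $\psi_{u_0}$ is affine on $\hat B$, and by analyticity it is affine everywhere. By (3), $\phi$ and every $\psi_u$ are then polynomial maps with polynomial inverses.

Fix $u$ and write $\psi=\psi_u$. It maps $\partial\hat B$ onto $\partial B$, and each point of $\partial B$ has a coordinate equal to $0$ or $1$. So $\prod_i\psi_i(\psi_i-1)$ vanishes on the face $y_j=0$ of $\hat B$, and is divisible by $y_j$. Hence $y_j$ divides some $\psi_i-e$ with $e\in\{0,1\}$.

Substituting $\psi$ is an automorphism of $\mathbb R[y_1,\dots,y_\ell]$, so $\psi_i-e$ is irreducible. It is therefore a nonzero constant multiple of $y_j$. Distinct $j$ give distinct $i$, so $\psi_u(y)=P_uy+c_u$ for a scaled permutation matrix $P_u$.

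Differentiating $h_u\circ\psi_u=\psi_0\circ\hat h_u$ at any point gives $NP_u=P_0\hat N$, where $N$ and $\hat N$ are lower triangular with unit diagonal. Put $Q=P_uP_0^{-1}$. Then $NQ=P_0\hat NP_0^{-1}$ has unit diagonal. If column $i$ of $Q$ has its nonzero entry in row $\sigma(i)$, then $N_{i,\sigma(i)}Q_{\sigma(i),i}=1$. This forces $\sigma(i)\le i$ for all $i$, so $\sigma$ is the identity, and then so is $Q$.

Finally, $c_u=c_0$, because no nonzero translation preserves $B$. So (v) holds with $b_u=0$.

**Part (b).** The density of $\hat z$ is $\hat p_u=\hat q_u\circ\hat h_u^{-1}$, whose logarithm is a polynomial. The map $h^{-1}\circ\phi$ carries $\hat p_{u_k}$ to $q_{u_k}$. The computation in (4), followed by inversion of $L^\top$, shows that $T\circ h^{-1}\circ\phi$ is polynomial. Since $T_{i,1}(t)=t$, the map $h^{-1}\circ\phi$ is polynomial, and hence so is $\phi$.

At $u=0$ both latent laws are Gaussian. After affine changes of coordinates, we may assume that $\phi$ preserves the standard Gaussian law. The change of variables formula gives $J^2=e^F$, where $J=\det D\phi$ and $F=|\phi(y)|^2-|y|^2$ are polynomials. Hence $\partial_j(J^2)=J^2\,\partial_jF$, and comparing degrees gives $\partial_jF=0$ for every $j$.

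Thus $|\phi|^2$ has degree two. Leading terms cannot cancel in a sum of real squares, so $\phi$ is affine. Its linear part is invertible because $\phi$ is bijective. ∎
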